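# Integral Simplex with Ordinary Pivots for the Set Partitioning Problem: An Exponential Worst-Case Bound for All Pivot Rules

Claude

*Autonomous unpublished manuscript*

Balas and Padberg showed in 1972 that an optimal solution to a set partitioning problem with $m$ rows can be reached from any integer basis in at most $m$ pivots, through integer solutions only. Some of these pivots may be on negative coefficients. This paper studies the cost of allowing only ordinary simplex pivots, which have a negative reduced cost and a positive pivot coefficient. We construct instances and starting bases from which ordinary pivots can reach the optimum through integer solutions, but only after $2^{\Omega(m)}$ steps, however the entering variables are chosen and the ties are broken. Deciding whether the optimum can be reached in this way at all is PSPACE-complete. Both results hold with at most three ones per column, costs in $\{-1,0,1\}$, and only two integer solutions, one of which is the unique optimum of the linear relaxation. The construction also shows that it is PSPACE-complete to decide whether some sequence of ordinary pivots cycles from a given basis.

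*Subject classifications:* integral simplex; set partitioning problem; degeneracy; computational complexity.

## 1. Introduction

The set partitioning problem is

$$(\mathbb P)\qquad \min\ cx\quad\text{subject to}\quad Ax=e,\quad x\in\{0,1\}^n,$$

where $A$ is a 0/1 matrix with $m$ rows, $n$ columns and rank $m$, and $e$ is the vector of ones. We write $\mathbb P'$ for its linear relaxation. For a given basis, $\bar c_j$ is the reduced cost of column $j$, and $\bar a_{ij}$ is its tableau coefficient in the row of basic variable $i$. A *pivot* exchanges one column and leads from a feasible basis to a feasible basis.

An integral version of the primal simplex algorithm would obey three rules at each pivot.

- **R1.** The new basic solution is integer.
- **R2.** The entering variable has a negative reduced cost.
- **R3.** The pivot coefficient is positive.

We call a pivot *ordinary* if it obeys R2 and R3. These are exactly the pivots available to the simplex algorithm under some entering rule and some way of breaking ties in the ratio test.

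Balas and Padberg (1972) proved that R1 is compatible with reaching the optimum in at most $m$ pivots. Their sequence may violate R3, and Balas and Padberg (1975) pointed out that this defeats the usual remedies for degeneracy. Thompson (2002) pivots only on coefficients equal to 1 and creates subproblems when he can go no further. The integral simplex using decomposition (ISUD) of Zaghrouti et al. (2014) needs only positive coefficients, but it discards the degenerate part of the basis and solves a complementary problem.

These works leave open what the three rules can achieve together in the original tableau. A sequence obeying them may stop before the optimum. One could still hope that a short successful sequence exists whenever any successful sequence does.

Recent results on degeneracy support that hope. Kukharenko and Sanità (2023) show that a nonoptimal vertex of any linear program can be left after at most $n-m-1$ degenerate ordinary pivots. Black et al. (2026) show that, from a suitable basis of a 0/1 polytope, a steepest edge can be followed after linearly many. Sanità (2026) obtains polynomial sequences of ordinary pivots on 0/1 polytopes. However, $\mathbb P'$ has fractional vertices, and an integral method must leave each vertex by an edge with an integer endpoint.

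We show that, from a given basis, reaching such an edge can take exponentially many ordinary pivots under every pivot rule. Deciding whether it can be reached is PSPACE-complete. On our exponential instances, two pivots suffice if any one of R1–R3 is dropped.

The closest hardness results concern different questions. Adler et al. (2014) and Fearnley and Savani (2015) prove that predicting the path of a *fixed* pivot rule can be PSPACE-complete. De Loera et al. (2022) and Black and Steiner (2026) prove NP-hardness of finding shortest monotone paths to the optimum of a linear program. To our knowledge, no superpolynomial lower bound was known for the shortest sequence of degenerate ordinary pivots to a reachable edge. The difficulty is that every degenerate row with a positive coefficient is an admissible pivot row, so neither the objective value nor the ratio test can steer the sequence. Our results do not give a lower bound for solving linear programs.

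Section 2 recalls what can be achieved with two of the three rules, together with two facts about reversible computation.

Section 3 gives an overview of the construction and then justifies each step. Its central part makes the degenerate pivots at one vertex execute a given program, while every deviation either rejoins the execution or ends.

Section 4 derives the results on the number of pivots, on their type, and on the complexity of the associated decision problems.

## 2. Preliminaries

### 2.1. Results from Balas and Padberg and from ISUD

Part (a) below is essentially the theorem of Balas and Padberg (1972), and part (b) is a small variation on it. Part (c) expresses in a single tableau the observation of Zaghrouti et al. (2014, §4). We include a proof for comparison with §4.

**Proposition 1.** *Let $B$ be a basis whose solution $x$ is integer and not optimal for $\mathbb P$.*

(a) *At most $m$ pivots obeying R1 and R2 lead to an optimal solution.*

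(b) *At most $m$ pivots obeying R1 and R3, none of which increases the cost, lead to an optimal solution.*

(c) *If the basic variables at zero are artificial and have a sufficiently large cost $M$, then at most $m$ pivots obeying R1–R3 lead to a better integer solution.*

**Proof.** Fix an optimal solution $x^*$. Put $Q=\operatorname{supp}x^*\setminus B$ and $Z=B\setminus(\operatorname{supp}x\cup\operatorname{supp}x^*)$. Let $d^j$ be the simplex direction of the nonbasic column $j$. Since $x^*-x=\sum_{j\in Q}d^j$,

$$\sum_{j\in Q}\bar c_j<0,\qquad \sum_{j\in Q}\bar a_{ij}=0\quad(i\in Z).\tag{1}$$

Call $j\in Q$ *free* if $\bar a_{ij}=0$ for all $i\in Z$. The direction $d^j$ of a free column is supported on the columns of $x$ and $x^*$, and $Ad^j=0$ makes it zero on their common columns. The remaining columns form a bipartite intersection graph. On each component, $d^j$ equals some $\lambda$ on the side of $x^*$ and $-\lambda$ on the side of $x$.

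Each component is linearly dependent, so it contains a nonbasic column. Hence $\lambda=1$ on the component of $j$ and $\lambda=0$ on the others. A free column therefore enters on a coefficient 1, gives an integer solution, and removes a column outside $\operatorname{supp}x^*$.

For (a), choose $j\in Q$ with $\bar c_j<0$. Enter it as above if it is free, and otherwise pivot on a nonzero $\bar a_{ij}$ with $i\in Z$.

For (b), if some column of $Q$ is not free, (1) gives a positive $\bar a_{ij}$ with $i\in Z$ and $j\in Q$, and we pivot there. Otherwise enter a free column with $\bar c_j<0$.

For (c), choose $j\in Q$ with $\bar c_j<0$. The coefficient of $M$ in $\bar c_j$ is $-\sum_{i\in Z}\bar a_{ij}$, so this sum is nonnegative. Thus $j$ is free or has a positive coefficient in $Z$. The set $Z$ stays artificial until the first nondegenerate pivot.

In all cases, each pivot decreases $|Q|\le m$ by one. □

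**Remark 1.** Every integer basis $B$, with solution $x$, can be reached from the all-artificial basis by pivots obeying R1–R3 when $M$ is large. Keep only the artificial columns and those of $B$, and perform ratio tests with right-hand side $e+\varepsilon Be$ for a small $\varepsilon>0$. Enter the disjoint columns of $x$, and then apply Bland's rule. The perturbed problem ends at $B$. In the unperturbed problem, $x$ is the unique optimum over these columns, so all pivots after reaching it are degenerate. The starting bases used below are therefore ones that an integral method can encounter.

### 2.2. Results from Reversible Computation

A *gate* toggles a target bit if all of its control bits equal 1. It has zero, one or two control bits, all different from the target (Toffoli 1980). A *program* is a list of gates executed cyclically, starting with all bits at 0. One bit $o$ is the *output*. Let $T$ be the number of gate executions before the first one that toggles $o$, with $T=\infty$ if there is none.

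We use the theorem of Lange et al. (2000) that every language in PSPACE is decided in polynomial space by a deterministic Turing machine whose configurations have at most one predecessor. The following consequences are standard.

**Lemma 1.** (a) *For each $k\ge1$, some program with $O(k)$ bits and gates has $2^k\le T<\infty$.*

(b) *Deciding whether $T<\infty$ is PSPACE-hard.*

**Proof.** (a) Use counter bits $b_0,\dots,b_{k+1}$ and carry bits $w_1,\dots,w_{k+1}$. Compute $w_1=b_0$ and $w_{i+1}=w_ib_i$ with one gate each. For $i=k+1,\dots,1$, toggle $b_i$ under the control of $w_i$, and then erase $w_i$ by repeating its gate. Finally toggle $b_0$. Each pass adds one to the counter. Take $o=b_{k+1}$.

(b) Fix an input of a machine as above, and delete any transition into its initial configuration. Attach a direction bit to the configurations. Let $\Phi$ make one step in the current direction if possible, and reverse the direction otherwise. Treat invalid encodings as isolated configurations. Then $\Phi$ is a permutation, both $\Phi$ and $\Phi^{-1}$ have polynomial-size circuits, and the initial orbit visits exactly the configurations of the computation. Encode the initial state by the zero string.

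By computing, copying and uncomputing (Bennett 1973), a circuit for a function $F$ gives gates that perform $v\leftarrow v\oplus F(u)$ and restore their auxiliary bits. One pass of the program toggles $o$ if $u$ is accepting and then performs

$$v\leftarrow v\oplus\Phi(u),\qquad u\leftarrow u\oplus\Phi^{-1}(v),\qquad u\leftarrow u\oplus v,\qquad v\leftarrow v\oplus u.$$

This maps $(u,0)$ to $(\Phi(u),0)$. Thus $T<\infty$ exactly when the machine accepts. □

## 3. Construction of the Instances

We transform a program into a set partitioning problem and a starting basis.

**Construction (Global View)**

*Step 1.* Replace the gates by rules that each flip one binary cell (§3.1).

*Step 2.* Represent configurations by bases, so that degenerate ordinary pivots either apply the next rule or come to an end (§3.2).

*Step 3.* Add an improving edge that is available from the start, and another that can be reached only if the output is set (§3.3).

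*Step 4.* Express the system with set partitioning constraints, so that only the second edge has an integer endpoint (§3.4).

### 3.1. Replacing the Gates by Single Flips

Add a bit $\rho$, and let every gate toggle $\rho$ whenever it toggles its target. Counting $\rho$, a gate now has at most four bits. It permutes their assignments and changes either zero or two of them. Index the gates by $\ell$ modulo their number, which we may assume is at least three.

The *cells* are the bits together with the following *control cells*: one cell $s_\ell$ for each gate, and one cell $s_{\ell\beta}$ for each assignment $\beta$ to the bits of that gate. A *configuration* assigns 0 or 1 to every cell. The *window* $W_\ell$ consists of the bits of gate $\ell$ and the control cells of gates $\ell-1$, $\ell$ and $\ell+1$. It has at most 55 cells.

The *track* $(\ell,\beta)$ is a sequence of assignments to $W_\ell$. In its first term, the bits have the values $\beta$ and $s_\ell$ is the only control cell at 1. The later terms are obtained by flipping, in order,

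$$s_{\ell\beta},\quad s_\ell,\quad [\text{the target},\ \rho],\quad s_{\ell+1},\quad s_{\ell\beta}.$$

The bracketed flips are present only if the gate changes $\beta$. A track thus has four or six flips, and its terms are distinct.

Each flip of each track defines a *rule*. Its *guard* requires the other cells of $W_\ell$ to have the values they have during that flip. Its *color* is the parity of its position in the track. A rule whose guard holds is *enabled* if its own cell has the old value, and *spent* otherwise.

A configuration is *legal* if, for some $\ell$, it agrees on $W_\ell$ with a term of a track of gate $\ell$, and all control cells outside $W_\ell$ are 0.

**Proposition 2.** *In a legal configuration, the guards of exactly two rules hold. One is enabled, the other is spent, and their colors differ. Applying the enabled rule gives a legal configuration.*

**Proof.** The set of control cells at 1 has one of the forms

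$$\{s_j\},\qquad\{s_j,s_{j\beta}\},\qquad\{s_{j\beta}\},\qquad\{s_{j\beta},s_{j+1}\}.$$

Suppose that the guard of a rule of gate $\ell$ holds. The contents of $W_\ell$ are then the term just before or just after that rule. In particular, $s_\ell$, $s_{\ell+1}$ or some $s_{\ell\beta}$ is at 1. By the list above, all control cells at 1 then lie in $W_\ell$.

If some $s_{j\beta}$ is at 1, the track must therefore be $(j,\beta)$. Its terms are distinct, so the two rules are the flips preceding and following the current term.

If only $s_j$ is at 1, the term is the first of a track of gate $j$ or the last of a track of gate $j-1$. Exactly one track of each kind agrees with the bits, because gates are permutations. Tracks have an even number of flips, so the colors again differ.

Applying the enabled rule advances along its track, which preserves legality. □

Let $\kappa_0$ be the configuration with only $s_1$ at 1. Applying the enabled rules gives a sequence $\kappa_0,\kappa_1,\dots$ that executes the program. Let $\tau$ be the least $i$ for which the rule enabled at $\kappa_i$ flips $o$. Then $\tau\ge T$, and $\tau$ is finite exactly when $T$ is.

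### 3.2. Carrying Out a Flip by Degenerate Pivots

It is convenient to describe a column by its reduced cost as a function of the dual variables.

**Definition 1.** Let $\mathcal F$ be a finite family of affine functions $\varphi(\pi)=\gamma_\varphi+a_\varphi\cdot\pi$ on $\mathbb R^D$. A *basis* $\mathcal B$ consists of $D$ members with independent linear parts. Every $\varphi\in\mathcal F$ has a unique expansion

$$\varphi=\varphi(\mathcal B)+\sum_{\psi\in\mathcal B}\alpha_{\varphi\psi}\,\psi,\tag{2}$$

where $\varphi(\mathcal B)$ is the value of $\varphi$ at the common zero of $\mathcal B$. A *move* replaces $\psi$ by $\varphi$, where $\varphi(\mathcal B)<0$ and $\alpha_{\varphi\psi}>0$. A function with $\varphi(\mathcal B)<0$ and no positive $\alpha_{\varphi\psi}$ is an *exit*.

Moves are the ordinary pivots of $\min\{\sum\gamma_\varphi x_\varphi:\sum a_\varphi x_\varphi=0,\ x\ge0\}$. An exit gives an unbounded improving direction of this problem.

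Take one coordinate $z_i$ for each cell and two more coordinates $y_0,y_1$. Put $\bar z_i=19-z_i$. The *literal* of the condition "cell $i$ is 0" is $z_i$, and that of "cell $i$ is 1" is $\bar z_i$.

For a rule $t$ of color $r$, let $\zeta_t$ be the literal of the old value of its cell, and let $G_t$ be the set of literals of its guard. Define

$$
\begin{aligned}
U_t&=3\sum_{\delta\in G_t}\delta-2y_{1-r},\\
f_t&=\zeta_t+y_r+U_t-1,\\
g_t&=2.05\,\zeta_t+2y_r+U_t-3.
\end{aligned}\tag{3}
$$

The family $\mathcal F$ consists of all $z_i$, $\bar z_i$, $f_t$ and $g_t$, together with $y_0$ and $y_1$. The expression $U_t$ is only an abbreviation. For a configuration $\kappa$, the basis $\mathcal B(\kappa)$ consists of $y_0$, $y_1$ and the literals of the values in $\kappa$.

Fix a legal configuration $\kappa$, its enabled rule $t$ of color $r$, and the next configuration $\kappa'$. Drop the index $t$, and write $\bar\zeta=19-\zeta$, $y=y_r$ and $y'=y_{1-r}$. We name bases by three of the symbols $\zeta,\bar\zeta,y,f,g,U$, with these conventions:

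- Among $\zeta,\bar\zeta,y,f,g$, exactly the listed functions are basic.
- If $U$ is listed, then $y'$ and all literals of $G$ are basic.
- If $U$ is not listed, exactly one of those functions is nonbasic. A superscript $+$ means that it is a literal $\delta\in G$, with value $U/3$. A superscript $-$ means that it is $y'$, with value $-U/2$.
- The literals of $\kappa$ outside the window of $t$ are basic.

Thus $\mathcal B(\kappa)=[\zeta,y,U]$ and $\mathcal B(\kappa')=[\bar\zeta,y,U]$.

**Table 1.** Moves from $\mathcal B(\kappa)$ until $\mathcal B(\kappa')$ is reached. All decimals are exact.

| No. | Basis | $(\zeta,y,U)$ | Negative function | Identity giving its expansion | Next bases |
|---|---|---|---|---|---|
| 1 | $[\zeta,y,U]$ | $(0,0,0)$ | $f$ | $f=-1+\zeta+y+U$ | 2, 3, 4 |
| | | | $g$ | $g=-3+2.05\zeta+2y+U$ | 11, 12, 13 |
| 2 | $[y,f,U]$ | $(1,0,0)$ | $g$ | $g=-0.95-0.05y+2.05f-1.05U$ | 11, 15 |
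| 3 | $[\zeta,f,U]$ | $(0,1,0)$ | $g$ | $g=-1+0.05\zeta+2f-U$ | 7, 12, 14 |
| 4 | $[\zeta,y,f]^+$ | $(0,0,1)$ | $g$ | $g=-2+1.05\zeta+y+f$ | 6, 5, 13 |
| 5 | $[\zeta,f,g]^+$ | $(0,2,-1)$ | $\delta$ | $U=-1+0.05\zeta+2f-g$ | 7, 12, 14 |
| 6 | $[y,f,g]^+$ | $(\frac{40}{21},0,-\frac{19}{21})$ | $\delta$ | $21U=-19-y+41f-20g$ | 11, 15 |
| 7 | $[f,g,U]$ | $(20,-19,0)$ | $\bar\zeta$ | $\bar\zeta=-1+40f-20g-20U$ | 8, 9 |
| | | | $y$ | $y=-19+41f-20g-21U$ | 11, 15 |
| 8 | $[\bar\zeta,g,U]$ | $(19,-17.975,0)$ | $y$ | $2y=-35.95+2.05\bar\zeta+g-U$ | 11, $\mathcal B(\kappa')$, 10 |
| 9 | $[\bar\zeta,f,g]^-$ | $(19,-17.95,-0.05)$ | $y$ | $y=-17.95+1.05\bar\zeta-f+g$ | 15, 16 |
| 10 | $[\bar\zeta,y,g]^-$ | $(19,0,-35.95)$ | $f$ | $f=-17.95+1.05\bar\zeta-y+g$ | 15, 16 |
| 11 | $[y,g,U]$ | $(\frac{60}{41},0,0)$ | none | | |
| 12 | $[\zeta,g,U]$ | $(0,1.5,0)$ | none | | |
| 13 | $[\zeta,y,g]^+$ | $(0,0,3)$ | none | | |
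| 14 | $[\zeta,f,g]^-$ | $(0,2,-1)$ | none | | |
| 15 | $[y,f,g]^-$ | $(\frac{40}{21},0,-\frac{19}{21})$ | none | | |
| 16 | $[\bar\zeta,y,f]^-$ | $(19,0,-18)$ | none | | |

**Proposition 3.** *At each basis of Table 1, the listed functions are negative, all other nonbasic members of $\mathcal F$ are positive, and the possible moves are exactly those shown. In particular, $\mathcal B(\kappa')$ can be reached from $\mathcal B(\kappa)$, and until it is reached there is no exit and no repeated basis. During these moves, every $z_i$ other than that of the flipped cell stays within 1 of its initial value.*

**Proof.** We first determine the signs of all functions, and then the moves.

*Literals, $y_0$, $y_1$, and the functions of rule $t$.* The points and identities in the table follow by substitution in (3). Each point determines the signs of $\zeta,\bar\zeta,y,f,g$ and of the nonbasic member of $G\cup\{y'\}$, if there is one. These signs are as stated. A nonbasic $\delta\in G$ has value in $[-1/3,1]$, and the remaining cells other than the flipped one do not move. This proves the last assertion and shows that the complementary literals of those cells are at least 18.

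Now let $t'\ne t$. We show that $f_{t'}$ and $g_{t'}$ are positive.

*Bases 1–6 and 11–15.* Rule $t'$ is not enabled at $\kappa$, so one of its literals has value 19 at $\mathcal B(\kappa)$. Both functions are therefore at least 18 there. At each basis considered, $\zeta$ and $y$ have changed by at most 2 each, and at most one other coordinate has changed, by at most 1. All coordinate coefficients in (3) have absolute value at most 3. Both functions remain at least $18-15>0$.

*Bases 7–10 and 16.* All literals of $G$ vanish here, so $U=-2y'$. The table gives

$$y\le0\le y',\qquad y'-2y\ge9,\qquad y+U\ge2y+U\ge-38.$$

The $z$-coordinates are those of $\mathcal B(\kappa')$, except that $\zeta=20$ and $\bar\zeta=-1$ at basis 7. The literals consequently contribute at least $-3$ to each of $f_{t'}$ and $g_{t'}$.

If $t'$ and $t$ have different colors, then

$$f_{t'}\ge y'-2y-4>0,\qquad g_{t'}\ge2y'-2y-6>0.$$

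Suppose that they have the same color. Since $t$ is spent at $\kappa'$, Proposition 2 shows that the guard of $t'$ fails at $\kappa'$. Some literal of $G_{t'}$ is then at least 19, and the literals contribute at least $57-3=54$. Hence

$$f_{t'}\ge y+U+53>0,\qquad g_{t'}\ge2y+U+51>0.$$

*The moves.* A listed function may leave exactly when its coefficient in the relevant identity is positive. If $U$ is listed, substitute its definition. A positive coefficient of $U$ then lets any literal of $G$ leave, and a negative coefficient lets $y'$ leave.

At bases 5 and 6, the entering function is $\delta$, and

$$3\delta=U+2y'-3\sum_{\delta'\in G\setminus\{\delta\}}\delta'.$$

The leaving function is therefore $y'$ or a function with a positive coefficient in the identity for $U$. This gives the last column of the table.

Every move increases the number of the basis or reaches $\mathcal B(\kappa')$. One successful sequence is

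$$1\to3\to7\to8\to\mathcal B(\kappa').\qquad\square\tag{4}$$

### 3.3. Adding the Exits

We first rescale, which changes no sign and hence no move. Replace $y_0,y_1,f_t,g_t$ by $40y_0,40y_1,40f_t,20g_t$, and use $Y_r=40y_r$ as coordinates. Then

$$
\begin{aligned}
40f_t&=40\zeta_t+Y_r+120\sum_{\delta\in G_t}\delta-2Y_{1-r}-40,\\
20g_t&=41\zeta_t+Y_r+60\sum_{\delta\in G_t}\delta-Y_{1-r}-60.
\end{aligned}
$$

All data are now integer. The four pivot coefficients in (4) were $1$, $1/20$, $40$ and $1/2$, and they all become 1.

Add a coordinate $p$ and four functions

$$h=p-2,\qquad h_0=h+\bar z_o-10,\qquad h_1=p,\qquad h_2=-p-1.$$

Call the resulting family $\mathcal F^+$, and put $\mathcal B^0=\mathcal B(\kappa_0)\cup\{h\}$. The linear parts of $\mathcal B^0$ have determinant $\pm1$.

**Proposition 4.** (a) *At every basis reached from $\mathcal B^0$ by fewer than $\tau$ moves, $h$ is basic, no nonbasic function is zero, and the only exit is $h_2=-3-h$.*

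(b) *If $\tau<\infty$, moves on coefficients equal to 1 lead from $\mathcal B^0$ to a basis containing $h_2$. At that basis, $h_1=-1-h_2$ is an exit.*

**Proof.** (a) Consider a basis of Table 1 for $\kappa_i$, with $i<\tau$, completed by $h$. Cell $o$ is 0 and is not being flipped, so $\bar z_o\ge18$ by Proposition 3. Hence $h_0\ge8$ and $h_1=2$, while $h_2=-3-h$ is an exit. Members of $\mathcal F$ have coefficient zero on $h$. The moves are therefore those of Table 1, and the claim follows by induction.

(b) Repeat (4) until $\mathcal B(\kappa_{\tau+1})\cup\{h\}$ is reached. Now $\bar z_o$ is basic, and $h_0=-10+h+\bar z_o$ can replace $h$. Next, $h_2=-13-h_0+\bar z_o$ can replace $\bar z_o$. □

### 3.4. Obtaining a Set Partitioning Problem

Consider any family of affine functions with integer data. The rows of $A$ come in pairs, each consisting of a plus row and a minus row. For every pair there is a *pair column* of cost 0 that covers its two rows. The pair columns together form an integer solution $x^1$.

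Create one pair of rows $i^+,i^-$ for each coordinate $i$. Represent each function $\varphi$ by a nonempty *chain* of columns with the following properties.

- Every two consecutive columns share a private pair of *link rows*. The first covers the plus row and the second covers the minus row.
- Apart from its link rows, each column covers at most one coordinate row.
- The number of columns covering $i^+$ minus the number covering $i^-$ is $(a_\varphi)_i$.
- The costs belong to $\{-1,0,1\}$ and sum to $\gamma_\varphi$.

Any length of at least $\max\{1,\|a_\varphi\|_1,|\gamma_\varphi|\}$ is possible. Every column has at most three ones.

Subtracting each minus row from its plus row shows that a solution of $Ax=e$ has a common value $x_\varphi$ on each chain. It satisfies $\sum a_\varphi x_\varphi=0$, and its cost is $\sum\gamma_\varphi x_\varphi$.

Given a basis $\mathcal B$ of the family, omit one column from the chain of each $\varphi\notin\mathcal B$. We say that the set $B$ of all remaining columns *represents* $\mathcal B$.

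**Proposition 5.** *If $B$ represents $\mathcal B$, then $B$ is a basis with solution $x^1$, and $|\det B|=|\det(a_\psi)_{\psi\in\mathcal B}|$. The omitted column of $\varphi$ has reduced cost $\varphi(\mathcal B)$. Its tableau coefficients are $\alpha_{\varphi\psi}$ on the chain of each $\psi\in\mathcal B$, $-1$ on the rest of its own chain, and 0 on the other chains.*

*Consequently, the degenerate ordinary pivots from $B$ correspond to the moves from $\mathcal B$, and each gives a basis representing the result of its move. The nondegenerate ordinary pivots correspond to the exits.*

**Proof.** After the row subtractions, the pair columns are unit vectors in the minus rows. Delete these columns and rows. In each complete chain, replace one column by the sum of the chain. This sum equals $a_\psi$ in the coordinate rows and zero in the link rows.

In every chain, the remaining original columns form, on the link rows, the incidence matrix of a directed path with one node deleted. That matrix has determinant $\pm1$. The whole matrix is block triangular, which gives the determinant formula. Since $B$ contains all pair columns, its solution is $x^1$.

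By (2), $a_\varphi=\sum_\psi\alpha_{\varphi\psi}a_\psi$. The simplex direction of the omitted column thus raises its chain by 1, lowers the chain of each $\psi\in\mathcal B$ by $\alpha_{\varphi\psi}$, and adjusts the pair columns. Its cost is $\gamma_\varphi-\sum_\psi\alpha_{\varphi\psi}\gamma_\psi=\varphi(\mathcal B)$.

At $x^1$, pair columns have value 1 and chain columns have value 0. The minimum ratio is therefore zero exactly when some $\alpha_{\varphi\psi}$ is positive. In that case, the admissible leaving columns are precisely the columns of the chains of these functions $\psi$. □

We apply the construction to $\mathcal F^+$ as follows. The chain of $h_1$ is a single column of cost 0 covering $p^+$. The chain of $h_2$ is a single column of cost $-1$ covering $p^-$. Every other chain is extended by *ballast*: 61 columns covering $p^+$ and 61 columns covering $p^-$, all of cost 0. Ballast preserves the four chain properties.

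Let $B^0$ represent $\mathcal B^0$. Let $x^2$ be obtained from $x^1$ by replacing the pair column of $p$ with the columns of $h_1$ and $h_2$.

**Proposition 6.** *The only integer solutions are $x^1$ and $x^2$, and $x^2$ is the unique optimal solution of $\mathbb P'$. The numbers of rows and columns are linear in the number of bits and gates of the program.*

**Proof.** Row $p^-$ gives

$$x_{h_2}+61\sum_{\varphi\ne h_1,h_2}x_\varphi\le1.$$

An integer solution thus has $x_\varphi=0$ for $\varphi\ne h_1,h_2$, and $x_{h_1}=x_{h_2}\in\{0,1\}$.

All constant terms satisfy $\gamma_\varphi\ge-60$. For every feasible $x$, it follows that

$$cx=-x_{h_2}+\sum_{\varphi\ne h_1,h_2}\gamma_\varphi x_\varphi\ \ge\ -1+\sum_{\varphi\ne h_1,h_2}x_\varphi.$$

The value $-1$ is attained only at $x^2$.

Each gate has a bounded number of rules, and windows have bounded size. Hence there are linearly many chains, and each can be taken of bounded length. □

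## 4. Consequences for the Sequence of Adjacent Bases Leading to Optimality

### 4.1. The Number of Ordinary Pivots

**Theorem 1.** *For every $k\ge1$, there is a set partitioning problem with $O(k)$ rows and columns, at most three ones per column and costs in $\{-1,0,1\}$, together with an integer basis $B^0$, such that the following hold.*

(a) *There are exactly two integer solutions: the solution $x^1$ of $B^0$, and the unique optimum $x^2$ of $\mathbb P'$.*

(b) *Some sequence obeying R1–R3 leads from $B^0$ to $x^2$. All its pivot coefficients equal 1 and all its bases are unimodular.*

(c) *Every sequence obeying R1–R3 from $B^0$ to $x^2$ has at least $2^k$ pivots. This remains true if R2 also admits zero reduced costs.*

(d) *If any one of R1–R3 is dropped, two pivots suffice.*

**Proof.** Apply §3 to the program of Lemma 1(a), so that $2^k\le\tau<\infty$. Part (a) and the size bounds follow from Proposition 6.

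For (b), perform the moves of Proposition 4(b) and then enter $h_1$. Its direction raises $x_{h_1}$ and $x_{h_2}$ equally. The pair column of $p$ leaves on a coefficient 1, and the new solution is $x^2$. The basis $B^0$ is unimodular, and pivots on 1 preserve this property.

For (c), consider a basis reached by fewer than $\tau$ degenerate ordinary pivots. By Propositions 4(a) and 5, no nonbasic reduced cost is zero, and the only nondegenerate ordinary pivot enters $h_2$. It raises $x_h$ and $x_{h_2}$ equally. The chain of $h$ covers $p^+$ 62 times, so this pivot stops at $x_h=x_{h_2}=1/62$ and violates R1. The first $\tau$ pivots must therefore be degenerate.

For (d), there are three cases.

- *Without R3:* let $h_2=-3-h$ replace a column of $h$, and then enter $h_1=-1-h_2$.
- *Without R2:* let $h_1=2+h$ replace a column of $h$, and then enter $h_2=-1-h_1$.
- *Without R1:* make the fractional pivot just described. The column of $h_1$ is then the only nonbasic column in the support of $x^2$. Its simplex direction therefore leads to the optimal vertex $x^2$. □

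**Remark 2.** A shortest sequence repeats no basis, so it has fewer than $2^n$ pivots. The exponent in Theorem 1 thus has the largest possible order in $n$. By part (b), the theorem also covers methods that pivot only on ones, as in Thompson (2002).

### 4.2. The Type of Pivots in a Short Sequence

Occasional exceptions to R2 and R3 do not restore a polynomial bound.

**Corollary 1.** *For all $k,\nu\ge1$, there is an instance with $O(k\nu)$ rows and columns, and an integer basis, with the following properties. The optimum can be reached under R1–R3. Every sequence obeying R1 that reaches it has at least $2^k$ pivots or at least $\nu$ pivots that are not ordinary.*

**Proof.** Take $\nu$ disjoint copies of the instance of Theorem 1. The tableau is block diagonal, so each pivot takes place in one copy. If fewer than $\nu$ pivots are not ordinary, some copy is solved with ordinary pivots alone. □

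With $k=\lceil\log_2^2\nu\rceil$, every sequence of polynomial length that obeys R1 and reaches the optimum contains $\Omega(m/\log^2m)$ pivots that are not ordinary. By Proposition 1, $m$ such pivots always suffice.

### 4.3. Deciding Whether a Sequence Exists

**Theorem 2.** *Given $\mathbb P$ and an integer basis, it is PSPACE-complete to decide whether a sequence obeying R1–R3 reaches an optimal solution. This holds with at most three ones per column, costs in $\{-1,0,1\}$, and exactly two integer solutions, both given, one of which is the unique optimum of $\mathbb P'$. It also holds if zero reduced costs are admitted or if all pivot coefficients must equal 1.*

**Proof.** The optimal value can be computed in polynomial space. A sequence can be guessed one pivot at a time while storing only the current basis. Membership follows from NPSPACE = PSPACE (Savitch 1970).

For hardness, apply §3 to an arbitrary program. This takes polynomial time. If $T<\infty$, the proof of Theorem 1(b) gives a sequence of pivots on 1. If $T=\infty$, the proof of Theorem 1(c) shows that every admissible sequence stays at $x^1$. Lemma 1(b) completes the proof. □

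The same construction answers two questions about the simplex algorithm without R1. We say that the algorithm *can cycle* from a basis if some sequence of ordinary pivots starting there repeats a basis.

**Theorem 3.** *Consider set partitioning problems with at most three ones per column and costs in $\{-1,0,1\}$, each given with an integer starting basis.*

(a) *It is PSPACE-complete to decide whether ordinary pivots can reach an optimal solution of $\mathbb P$ when fractional intermediate solutions are allowed. When they can, the shortest sequence may have $2^{\Omega(m)}$ pivots.*

(b) *It is PSPACE-complete to decide whether the simplex algorithm can cycle on $\mathbb P'$. On some instances it can cycle, but every reachable cycle has length $2^{\Omega(m)}$.*

**Proof.** Membership in PSPACE follows as in Theorem 2. For (b), also store the basis that is to be repeated.

(a) Replace the ballast of each chain by two columns covering $Y_0^+$ and two covering $Y_0^-$. The integer solutions are still $x^1$ and $x^2$, and Propositions 4 and 5 still apply. The exit $h_2=-3-h$ now leads to $x_h=x_{h_2}=1/2$, of cost $-3/2<cx^2$. Ordinary pivots cannot return from there to $x^2$.

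A successful sequence must therefore begin with $\tau$ degenerate pivots, and none exists if $\tau=\infty$. The sequence of Theorem 1(b) remains available if $\tau<\infty$. Apply both parts of Lemma 1.

(b) Use the rescaled family $\mathcal F$, without the coordinate $p$ and without ballast. Start from a basis representing $\mathcal B(\kappa_0)$. By Propositions 3 and 5, all ordinary pivots are degenerate and follow Table 1.

For the counter of Lemma 1(a), there is an infinite sequence of pivots, so the algorithm can cycle. Table 1 has no cycle of its own. Every reachable cycle must therefore run through a full period of the counter, which takes more than $2^k$ pivots.

For an arbitrary program, delete $f_t$ and $g_t$ for all rules $t$ that flip $o$. If $\tau=\infty$, an infinite sequence still exists and the algorithm can cycle. If $\tau<\infty$, no function is negative at $\mathcal B(\kappa_\tau)$. Every sequence then ends there or earlier, so the algorithm cannot cycle. Hardness follows from Lemma 1(b), because PSPACE is closed under complementation. □

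## 5. Conclusion

Integrality can be combined with either sign rule of the simplex algorithm while keeping the bound of $m$ pivots of Balas and Padberg. When both sign rules are imposed, the shortest sequence from a given basis can be exponentially long, and its existence is PSPACE-complete to decide. This happens even when the optimal solution is known and the linear relaxation has no gap.

The obstacle lies in the degenerate part of the basis. ISUD replaces that part with artificial variables, after which at most $m$ ordinary pivots can give an improvement. Theorem 1 shows that this replacement can save an exponential number of pivots compared with every rule that obeys R1–R3 in the original tableau.

We have not tried to reduce the constants in the construction, which are large. The case of at most two ones per column, which includes perfect matching, is not settled here.
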